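# THE OPTIMAL CONVERGENCE FACTOR FOR DIFFERENTIABLE STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu and Quy added inertia to an algorithm for γ-strongly pseudomonotone, $L$-Lipschitz variational inequalities that uses one operator value and one projection onto the feasible set per iteration. We determine the best asymptotic speed available at this cost in a separable Hilbert space, when the operator is Fréchet differentiable at the solution. With $\cos\beta=\gamma/L$, a multi-step inertial algorithm with restarts attains the factor $q=2\sin\frac{\pi\beta}{4\pi-2\beta}$ on every closed convex set, without knowing $\gamma$ or $L$. This is the factor known for unconstrained linear systems, and in infinite dimensions no deterministic method improves it. We also show that differentiability cannot be dropped. For $\gamma/L$ close to 1, nonlinear strongly monotone problems in infinite dimensions force every deterministic method to have a factor of at least $1.03\,q$.

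**Mathematics Subject Classification.** 65K15, 47J20, 68Q25, 30C20.

**Keywords.** Variational inequality, pseudomonotone operator, inertial effect, lower bound, conformal mapping.

## 1. Introduction

Variational inequalities give a common form to constrained optimization, complementarity and equilibrium problems [8]. The cost of solving one by a projection method lies mostly in the operator values and in the projections onto the feasible set. The extragradient method [12] needs two of each per iteration. Popov's method [18] saves one value, and the subgradient extragradient method [4] replaces one projection by an explicit formula.

Hieu and Thong [10] used both savings for operators that are strongly pseudomonotone with modulus $\gamma$ and Lipschitz with constant $L$. Their stepsizes diminish, so neither constant is needed. Hieu and Quy [9] added an inertial term to accelerate that algorithm at the same cost per iteration. They proved strong convergence and observed a gain numerically, but gave no rate. This raises the question of how much acceleration is possible at that cost.

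Write $\kappa=L/\gamma$. The best guarantee we know for a general feasible set is that of Kotsalis, Lan and Li [13]. Their method uses $\gamma$ and $L$, and its error decays with the factor $\sqrt{\kappa/(\kappa+1)}\approx1-\frac1{2\kappa}$. Other algorithms with one value and one projection per iteration are studied in [16, 19, 20].

More is known for unconstrained linear systems. Put

$$\beta=\arccos\frac\gamma L,\qquad q=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac4{3\sqrt3\,\kappa}+O(\kappa^{-2}).\tag{1.1}$$

Beckermann, Goreinov and Tyrtyshnikov [3] proved that GMRES converges with the factor $q$; see also [2]. Classical approximation theory shows that polynomial iterations cannot do better in the worst case. Such arguments were applied to unconstrained games in [1]. They do not give upper bounds under constraints, because the error is then no longer a polynomial in the operator applied to the initial error.

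The purpose of this paper is to show that convex constraints do not change the factor $q$, whereas nonsmoothness of the operator can. We prove the following.

1. For affine strongly monotone operators and any closed convex set, an explicit multi-step inertial algorithm that uses $\gamma$ and $L$ has relative error at most $2q^N/\sqrt{1-q^2}$ after $N$ values and $N$ projections (Theorem 3.5).
2. In a separable space, a restarted version that uses neither constant has asymptotic factor at most $q$ for every strongly pseudomonotone Lipschitz operator that is Fréchet differentiable at the solution (Theorem 3.9). No regularity of the set and no strict complementarity is required. In infinite dimensions this is optimal among deterministic methods, even when projections are free (Theorem 4.3).
3. In infinite dimensions and for $\gamma/L$ close to 1, no deterministic method has a factor below $1.03\,q$ on all strongly monotone Lipschitz problems (Theorem 4.5). Nonlinear problems are thus strictly harder than affine ones in this range.

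For large $\kappa$, the second result lowers the asymptotic iteration count from about $2\kappa\ln(1/\varepsilon)$ to about $\frac{3\sqrt3}4\kappa\ln(1/\varepsilon)$.

Several ingredients are borrowed. Without constraints, our recurrence is that of the Faber semi-iterative method [7]. The passage from a frequency inequality to a rate follows the approach of [14], and rate-preserving projected algorithms for minimization are studied in [15]. The lower bound in Theorem 4.3 is the classical one, adapted to arbitrary methods by the resisting oracle of [17]. The third result has a counterpart in strongly convex minimization [5]. The new elements are the treatment of the projection in Algorithm 3.1, its analysis under pseudomonotonicity, and Example 4.4.

Section 2 collects definitions and auxiliary facts. Section 3 presents the algorithms and their rates. Section 4 contains the two worst-case examples.

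## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We seek $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.\tag{VIP}$$

Throughout, $0<\gamma<L$, and $A$ is $L$-Lipschitz and γ-*strongly pseudomonotone* on $C$:

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2\qquad(x,y\in C).$$

This holds in particular if $A$ is γ-*strongly monotone*, that is, $\langle Ay-Ax,y-x\rangle\ge\gamma\|y-x\|^2$ on $C$. Problem (VIP) has a unique solution $p$ [11], and

$$\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2\quad\forall y\in C.\tag{2.1}$$

We call $A$ *differentiable at* $p$ if there is a bounded linear operator $J$ with

$$Ay=Ap+J(y-p)+o(\|y-p\|)\qquad(y\to p,\ y\in C).\tag{2.2}$$

The projection $y=P_C(z)$ is the point of $C$ with $\langle z-y,x-y\rangle\le0$ for all $x\in C$. Both $P_C$ and $I-P_C$ are nonexpansive, and $p=P_C(p-tAp)$ for all $t>0$.

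An *iteration* uses at most one value of $A$ and at most one projection onto $C$. The *convergence factor* of a sequence $\{x_N\}$ is $\limsup_N\|x_N-p\|^{1/N}$. Progress can be measured by the residual $r(x)=\|x-P_C(x-Ax)\|$, by the following standard error bound.

**Lemma 2.1.** *For $x\in C$,*

$$\frac{r(x)}{2+L}\le\|x-p\|\le\Big(1+\frac{1+L}\gamma\Big)r(x).$$

*Proof.* The function $r$ is $(2+L)$-Lipschitz and vanishes at $p$. For $y=P_C(x-Ax)$, inequality (2.1) and the projection inequality give

$$\gamma\|y-p\|^2\le\langle Ay-Ax+x-y,\,y-p\rangle\le(1+L)r(x)\|y-p\|.$$

Now use $\|x-p\|\le r(x)+\|y-p\|$. □

Our coefficients come from the circular segment

$$\Omega=\{z\in\mathbb C:|z|\le L,\ \operatorname{Re}z\ge\gamma\}.$$

Put $\nu=2-\beta/\pi$ and $\omega=(\pi-\beta)/\nu$. Then $\pi-2\omega=\beta/\nu$ and $q=2\cos\omega\in(0,1)$. For $|\zeta|<1$ define

$$\varphi(\zeta)=\nu\sum_{j\ge1}\frac{\sin j\omega}j\,\zeta^j,\qquad\psi(\zeta)=\gamma-L\sin\beta\,\cot\varphi(\zeta),$$

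and set

$$\lambda=\frac{\nu\sin(\beta/\nu)}{L\sin\beta},\qquad\tau=\frac1{\lambda L^2}.$$

Concavity of the sine gives $\tau L\le1$.

**Lemma 2.2.**

(i) *The function $\psi$ maps the unit disc conformally onto $(\mathbb C\cup\{\infty\})\setminus\Omega$. It has a pole at $0$ with residue $-q/\lambda$. Moreover, $\psi(q)=0$ and $q\psi'(q)=1/\tau$.*

(ii) *If $z\in\Omega$ and $0<|\zeta|<1$, then $\operatorname{Re}\dfrac{z-\psi(\zeta)}{\zeta\psi'(\zeta)}>0$.*

*Proof.* (i) The map $\sigma(\zeta)=(1-e^{i\omega}\zeta)/(1-e^{-i\omega}\zeta)$ sends the disc onto the half-plane $\omega-\pi<\arg\sigma<\omega$, and $\varphi=\frac{i\nu}2\log\sigma$. Hence $w=e^{-2i\varphi}=\sigma^\nu$ maps the disc conformally onto the sector $-\pi<\arg w<\pi-\beta$. We have

$$\psi=L\,\frac{e^{i\beta}w-e^{-i\beta}}{w-1}.$$

This Möbius function of $w$ sends $0,\infty,-1,-e^{-i\beta},1$ to $Le^{-i\beta},Le^{i\beta},\gamma,L,\infty$. It therefore maps the two boundary rays onto the chord and the arc bounding $\Omega$, and the sector onto the exterior of $\Omega$.

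Since $\sigma(q)=e^{4i\omega}=e^{-2i\beta/\nu}$, we get $\varphi(q)=\beta$ and $\psi(q)=0$. The residue and the derivative follow from

$$\varphi'(\zeta)=\frac{\nu\sin\omega}{1-q\zeta+\zeta^2},\qquad q\sin\omega=\sin(\beta/\nu).$$

(ii) The function $f=1/(z-\psi)$ is analytic and univalent in the disc, with $f(0)=0$. Its image is starlike about $0$, because $\Omega$ is convex and contains $z$. Every such function satisfies $\operatorname{Re}(\zeta f'/f)>0$ ([6], Thm. 2.10). The quotient in (ii) is the reciprocal of $\zeta f'/f$. □

## 3. Multi-step inertial algorithm

Define real numbers $\alpha_j$ by

$$\lambda\psi(qt)=-\frac1t+\sum_{j\ge0}\alpha_jt^j,\qquad0<|t|<1/q.$$

They decay geometrically, and Lemma 2.2(i) gives

$$\sum_j\alpha_j=1,\qquad1+\sum_jj\alpha_j=\lambda/\tau.\tag{3.1}$$

**Algorithm 3.1** (Multi-step inertial projection algorithm).

**Initialization:** Choose $y_0\in C$. Put $y_n=y_0$ and $v_n=-\tau Ay_0$ for all $n\le0$.

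**Iterative steps:** For $n\ge0$, compute

$$z_{n+1}=\sum_{j\ge0}\alpha_j\,(y_{n-j}-j\,v_{n-j})-\lambda Ay_n,$$

$$y_{n+1}=P_C(z_{n+1}),\qquad v_{n+1}=z_{n+1}-y_{n+1}.$$

**Remark 3.2.** By (3.1), the update is the finite sum

$$z_{n+1}=y_0+v_0+\sum_{j<n}\alpha_j\big(y_{n-j}-y_0-j(v_{n-j}-v_0)\big)-\lambda(Ay_n-Ay_0).$$

Thus $y_N$ costs $N$ iterations. As in [9], $A$ is evaluated only on $C$. Unlike in [9], all earlier iterates are stored.

**Remark 3.3.** For $n\ge1$, the vector $v_n$ is normal to $C$ at $y_n$. In [9] such a vector defines a half-space that is used once. Here it is reused with the weights $j\alpha_j$, which produce the factor $\psi'$ in Lemma 2.2(ii). As $\kappa\to\infty$, we have $(\alpha_0,\alpha_1,\alpha_2)\to(\frac12,\frac5{16},\frac5{32})$. For ill-conditioned problems the leading terms therefore average past iterates, while the inertial term of [9] extrapolates them.

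We now analyze the algorithm. Put

$$U(t)=1-\sum_j\alpha_jt^{j+1}=-\lambda t\psi(qt),\qquad Q(t)=1+\sum_jj\alpha_jt^{j+1}=\lambda qt^2\psi'(qt).$$

Since $\psi$ is univalent and $Q(0)=1$, the function $Q$ has no zero in $|t|<1/q$. In particular, $1/Q$ has absolutely summable Taylor coefficients.

Let $e_n=y_n-p$ and $d_n=v_n+\tau Ap$, and let $S$ be the delay, $(Sh)_n=h_{n-1}$. By (3.1), the identity $U(S)y+Q(S)v+\lambda S(Ay)=0$ holds at every integer index, including $n\le0$. It also holds for the constant sequences $y=p$, $v=-\tau Ap$. Subtracting, we obtain

$$U(S)e+Q(S)d+\lambda S(Ay-Ap)=0.\tag{3.2}$$

For $n\ge1$ we have $\langle v_n,e_n\rangle\ge0$, and so

$$\langle d_n,e_n\rangle\ge\tau\langle Ap,e_n\rangle\ge0.\tag{3.3}$$

The next lemma turns these two relations into a rate.

**Lemma 3.4.** *Let $B$ be a linear operator on a real Hilbert space $W$, with $\|B\|\le L$ and $\langle Bh,h\rangle\ge\gamma\|h\|^2$ for all $h$. Put*

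$$M(t)=\frac{U(t)I+\lambda tB}{Q(t)}.$$

*Let $N\ge1$ and $\eta\ge0$. Suppose that $\{h_n\}_{n\le N}\subset W$ satisfies $h_n=h_0$ for $n\le0$, and $\langle(M(S)h)_n,h_n\rangle\le\eta$ for $1\le n\le N$. Then*

$$\|h_N\|^2\le\frac{4q^{2N}}{1-q^2}\|h_0\|^2+4N\eta.$$

*Proof.* The function $M$ is analytic in $|t|<1/q$, with $M(0)=I$ and $M(1)=\tau B$. For a unit vector $u$ in the complexification of $W$, the number $z=\langle Bu,u\rangle$ lies in $\Omega$. By Lemma 2.2(ii),

$$\operatorname{Re}\langle M(t)u,u\rangle=\operatorname{Re}\frac{z-\psi(qt)}{qt\,\psi'(qt)}>0.$$

Let $g_n=h_n$ for $n<N$, let $g_N=h_N/2$, and let $g_n=0$ for $n>N$. For $1<R<1/q$, the series $\hat g(\vartheta)=\sum_ng_nR^ne^{in\vartheta}$ converges absolutely. Parseval's identity gives

$$\sum_{n\le N}R^{2n}\langle(M(S)g)_n,g_n\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\langle M(Re^{i\vartheta})\hat g,\hat g\rangle\,d\vartheta\ge0.$$

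For $n\le0$, the inner product on the left equals $\tau\langle Bh_0,h_0\rangle\le\|h_0\|^2$. For $1\le n<N$, it is at most $\eta$. For $n=N$, it equals

$$\big\langle(M(S)h)_N-\tfrac12h_N,\ \tfrac12h_N\big\rangle\le\tfrac12\eta-\tfrac14\|h_N\|^2.$$

Divide by $R^{2N}$ and let $R\to1/q$. □

From now on, let

$$T=\{t(y-p):t\ge0,\ y\in C\},\qquad V=\overline{T-T}.$$

Thus $T$ is a convex cone, and $V$ is the closed linear span of $C-C$.

**Theorem 3.5.** *Let $Ax=Jx+b$, with $J$ bounded and linear, be γ-strongly monotone and $L$-Lipschitz on $C$. Then Algorithm 3.1 satisfies*

$$\|y_N-p\|\le\frac{2q^N}{\sqrt{1-q^2}}\,\|y_0-p\|\qquad(N\ge1).$$

*Proof.* The operator $B=P_VJ|_V$ satisfies the assumptions of Lemma 3.4, and $e_n\in V$. Applying $P_V$ and $Q(S)^{-1}$ to (3.2) gives $M(S)e=-P_Vd$. By (3.3), Lemma 3.4 applies with $h=e$ and $\eta=0$. □

The derivative of a pseudomonotone operator need not be monotone. We show that it is strongly monotone in the directions that matter, unless $p$ is a sharp vertex of $C$.

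**Lemma 3.6.** *Assume (2.2). Put $a=P_VAp$ and $W=\{h\in V:\langle a,h\rangle=0\}$. Then $\|Jh\|\le L\|h\|$ on $V$, and at least one of the following holds:*

(i) *$\langle Jh,h\rangle\ge\gamma\|h\|^2$ for all $h\in W$;*

(ii) *the set $\{z\in H:P_C(z)=p\}$ has nonempty interior.*

*Proof.* For $u,u'\in T$, apply the Lipschitz inequality to $p+tu$ and $p+tu'$, and let $t\downarrow0$. This gives the bound on $J$. Below we use that, for a continuous linear functional on $V$, the elements of $T-T$ in its kernel are dense in that kernel.

*Case 1: $a\ne0$.* Choose $w\in T$ with $\langle Ap,w\rangle>0$. Let $h=u'-u\in W$ with $u,u'\in T$. For small $t>0$ put

$$x=p+t(u+w),\qquad\varepsilon=-\frac{\langle Ax,h\rangle}{\langle Ax,w\rangle},\qquad y=p+t\big(u'+(1+\varepsilon)w\big).$$

Then $\varepsilon\to0$ as $t\downarrow0$, so $x,y\in C$ for small $t$. Also $y-x=t(h+\varepsilon w)$ and $\langle Ax,y-x\rangle=0$. Hence $\langle Ay-Ax,y-x\rangle\ge\gamma\|y-x\|^2$. Dividing by $t^2$ and letting $t\downarrow0$ gives $\langle Jh,h\rangle\ge\gamma\|h\|^2$. Statement (i) follows by density.

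*Case 2: $a=0$.* Now $W=V$. Apply (2.1) and strong pseudomonotonicity to $p+tu$ and $p+tu'$, and let $t\downarrow0$. For $u,u'\in T$ we obtain

$$\langle Ju,u\rangle\ge\gamma\|u\|^2,\tag{3.4}$$

$$\langle Ju,u'-u\rangle>0\ \Longrightarrow\ \langle Ju',u'-u\rangle\ge\gamma\|u'-u\|^2.\tag{3.5}$$

Suppose that (i) fails. Then $\langle Jg,g\rangle<\gamma\|g\|^2$ for all $g$ in some open ball $\mathcal B\subset V$, with centre $h$ and radius $R$.

We claim that, for $0\ne u\in T$, the functional $\langle Ju,\cdot\rangle$ has no zero in $\mathcal B$. Otherwise it has a zero $g=w'-w\in\mathcal B$ with $w,w'\in T$. For small $t>0$, put $u_t=u+tw$ and $g_t=g+\varepsilon u_t$, where $\varepsilon$ is determined by $\langle Ju_t,g_t\rangle=t^2$. By (3.4), $\varepsilon$ is well defined and tends to $0$ with $t$. Hence

$$u_t+\tfrac t2g_t=\big(1+\tfrac{t\varepsilon}2\big)u+\tfrac t2(1+t\varepsilon)w+\tfrac t2w'\in T.$$

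Applying (3.5) to $u_t$ and this point gives $2t+\langle Jg_t,g_t\rangle\ge\gamma\|g_t\|^2$. Letting $t\downarrow0$ contradicts $g\in\mathcal B$, which proves the claim.

The claim and (3.4) imply

$$|\langle Ju,h\rangle|\ge R\|P_VJu\|\ge R\gamma\|u\|\qquad(u\in T).\tag{3.6}$$

Suppose that $\langle Ju,h\rangle$ takes both signs on $T$. Any two elements of opposite sign have a positive combination on which this functional vanishes, so by (3.6) they are collinear. Then $T$ is a line and $V=T$, so (3.4) gives (i), a contradiction.

Replacing $h$ by $-h$ if necessary, we therefore have $\langle J^*h,u\rangle\ge R\gamma\|u\|$ on $T$. Every $z$ within distance $R\gamma$ of $p-J^*h$ then satisfies $\langle z-p,u\rangle\le0$ on $T$, that is, $P_C(z)=p$. This proves (ii). □

For $x\in C$ and $m\ge1$, let $\mathcal R_m(x)$ be the point $y_m$ produced by Algorithm 3.1 from $y_0=P_C(x-Ax)$.

**Lemma 3.7.** *Assume (2.2) and statement (i) of Lemma 3.6. Then $\mathcal R_m(p)=p$ and, for fixed $m$, as $x\to p$ in $C$,*

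$$\|\mathcal R_m(x)-p\|\le\Big(\frac{2(1+L)q^m}{\sqrt{1-q^2}}+o(1)\Big)\|x-p\|.$$

*Proof.* Put $\varepsilon=\|x-p\|$. We have $\|e_0\|\le(1+L)\varepsilon$ and $\|d_0\|\le\|e_0\|$. Nonexpansiveness of $P_C$ and $I-P_C$ gives, by induction, $\|e_n\|+\|d_n\|=O(\varepsilon)$ uniformly for $n\le m$. In particular, $\mathcal R_m(p)=p$.

By (3.3), $0\le\langle a,e_n\rangle=O(\varepsilon^2)$ for $1\le n\le m$. The same holds for $n\le0$, because the definition of $y_0$ gives

$$0\le\langle Ap,e_0\rangle\le\langle x-y_0-(Ax-Ap),e_0\rangle.$$

Put $h_n=P_We_n$. Since $e_n\in V$, it follows that $e_n-h_n=O(\varepsilon^2)$; this difference is zero if $a=0$. By (2.2), $Ay_n-Ap=Jh_n+o(\varepsilon)$ uniformly for $n\le m$.

Take $B=P_WJ|_W$ in Lemma 3.4. Applying $P_W$ and $Q(S)^{-1}$ to (3.2) gives $(M(S)h)_n=-P_Wd_n+o(\varepsilon)$. Hence, by (3.3),

$$\langle(M(S)h)_n,h_n\rangle=-\langle d_n,e_n\rangle+o(\varepsilon^2)\le o(\varepsilon^2)\qquad(1\le n\le m).$$

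Lemma 3.4 with $\eta=o(\varepsilon^2)$ completes the proof. □

It remains to obtain global convergence and to remove the knowledge of $\gamma$ and $L$. For the first purpose we use the algorithm of Hieu and Quy with $\theta_n=0$ and $\lambda_n=1/(n+1)$. Under our standing assumptions, its feasible iterates $\bar y_s$ converge strongly to $p$ ([9], Thm. 3.8; see also [10]). Each costs one iteration, except the first, which costs two.

Let $H$ be separable, with a dense sequence $\{\bar z_s\}$. Enumerate all quadruples $(\gamma_i,L_i,m_i,\rho_i)$ with rational $0<\gamma_i<L_i$, integer $m_i\ge1$ and rational $\rho_i\in(0,1)$. Put

$$c_i=m_i+2,\qquad w_s=\sum_{k=1}^s(5+c_1+\dots+c_k).$$

A *trial of type $i$* at $x$ computes $x'=\mathcal R_{m_i}(x)$, with the coefficients belonging to $(\gamma_i,L_i)$, and then $r(x')$. It costs $c_i$ iterations. It *succeeds* if $r(x')\le\rho_i^{c_i}r(x)$.

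**Algorithm 3.8** (Restarted algorithm with unknown constants).

**Initialization:** Choose $x\in C$ and compute $r(x)$.

**Iterative steps:** For $s=1,2,\dots$, perform stage $s$ as follows.

*Step 1.* Replace $x$ by a point of least residual among $x$, $\bar y_s$ and $P_C(\bar z_s)$. Put $\mathcal I=\{1,\dots,s\}$.

*Step 2.* Choose $i\in\mathcal I$ with the least $\rho_i$ and make a trial of type $i$. If it succeeds, replace $x$ by $x'$. Otherwise remove $i$ from $\mathcal I$. Repeat until $\mathcal I$ is empty or $s\,w_{s+1}$ trials have succeeded in this stage.

We can now state the main result of this section.

**Theorem 3.9.** *Let $H$ be separable. Let $A$ be γ-strongly pseudomonotone and $L$-Lipschitz on $C$, and differentiable at $p$. If $x_N$ is the current point of Algorithm 3.8 after $N$ iterations, then*

$$\limsup_{N\to\infty}\|x_N-p\|^{1/N}\le q.$$

*Proof.* Every stage is finite, the residual never increases, and $r(\bar y_s)\to0$. Hence $x_N\to p$ by Lemma 2.1. If Lemma 3.6(ii) holds, then $P_C(\bar z_s)=p$ for some $s$, and $x_N=p$ for all large $N$. We may thus assume Lemma 3.6(i).

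Fix a rational $\rho\in(q,1)$. Choose positive rationals $\gamma'\le\gamma$ and $L'\ge L$ whose factor (1.1) is less than $\rho$. These are also valid constants for $A$. By Lemmas 2.1 and 3.7, there is $m$ such that the type $i$ with data $(\gamma',L',m,\rho)$ succeeds at every point of $C$ near $p$.

Consequently there is $s_0\ge i$ such that type $i$ never fails from stage $s_0$ on. Each stage $s\ge s_0$ then contains $s\,w_{s+1}$ successes. A success of type $k$ in such a stage has $\rho_k\le\rho$, so it multiplies the residual by at most $\rho^{c_k}$.

Let $N_0$ be the number of iterations before stage $s_0$, and let iteration $N$ belong to stage $s>s_0$. Step 1 costs at most five iterations, and each type fails at most once per stage. Together these account for at most $w_s$ iterations. An unfinished trial accounts for at most $w_s$ more. Therefore

$$r(x_N)\le r(x_0)\,\rho^{\,N-N_0-2w_s}.$$

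Stage $s-1$ is complete, so $N\ge(s-1)w_s$, and thus $w_s/N\to0$. By Lemma 2.1 the convergence factor is at most $\rho$. Now let $\rho\downarrow q$. □

**Remark 3.10.** Theorem 3.9 gives no bound on the time needed to reach the asymptotic rate. The search in Algorithm 3.8 shows that not knowing $\gamma$ and $L$ costs nothing in the factor, but it is not intended as a practical tuning rule.

## 4. Worst-case examples

In this section $H$ is infinite-dimensional. A *deterministic method* knows $C$, $\gamma$ and $L$. From the values $Ax_0,\dots,Ax_{N-1}$ it computes, by any rule, an approximation $\hat x_N\in H$ and the next query $x_N\in C$. In particular, it may use any number of projections.

Write $H=\bigoplus_{k\ge0}H_k$ as an orthogonal sum of infinite-dimensional closed subspaces. For $\rho\in(0,1)$ put $\xi^*=(\rho^k)_{k\ge0}$. We consider maps $F:X\to\ell^2$ in two settings:

- **(a)** $C=H$, $X=\ell^2$, and $F(\xi^*)=0$.
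- **(b)** $C=\{x:\|P_{H_k}x\|\le\rho^k\ \forall k\}$, $X=\prod_k[-\rho^k,\rho^k]$, and $F_k(\xi^*)\le0$ for all $k$.

We call $F$ a *chain* if, for every $N\ge0$,

$$\xi_k=0\ \ \forall k\ge N\quad\Longrightarrow\quad F_k(\xi)=0\ \ \forall k\ge N+1.$$

**Lemma 4.1.** *Let $F$ be a γ-strongly monotone, $L$-Lipschitz chain in setting (a) or (b). For every deterministic method there are unit vectors $u_k\in H_k$ such that*

$$Ax=\sum_kF_k(\xi)u_k+\gamma\Big(x-\sum_k\xi_ku_k\Big),\qquad\xi_k=\langle x,u_k\rangle,$$

*is γ-strongly monotone and $L$-Lipschitz on $C$, the solution $p$ is nonzero, and $\|\hat x_N-p\|\ge\rho^N\|p\|$ for all $N$.*

*Proof.* For any choice of the $u_k$, the operator $A$ is an orthogonal sum of $F$ and $\gamma I$, so it has the stated constants. The point $p=\sum_k\rho^ku_k$ solves (VIP), since

$$\langle Ap,x-p\rangle=\sum_kF_k(\xi^*)(\xi_k-\rho^k)\ge0\qquad(x\in C).$$

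Once $x_N$ and $\hat x_N$ are determined, choose $u_N\in H_N$ orthogonal to $x_0,\dots,x_N$ and $\hat x_0,\dots,\hat x_N$. This rule makes $x_N$ orthogonal to every $u_k$ with $k\ge N$. By the chain property, $Ax_N$ depends only on $x_N$ and $u_0,\dots,u_N$, so later choices do not change it. The construction therefore defines a single operator consistent with the whole run. Finally,

$$\|\hat x_N-p\|^2\ge\sum_{k\ge N}\rho^{2k}=\rho^{2N}\|p\|^2.\qquad\square$$

**Example 4.2.** Write $\psi(\zeta)=\sum_{k\ge-1}\psi_k\zeta^k$, and put $\psi_k=0$ for $k<-1$. Consider the real Toeplitz matrix $B=(\psi_{j-k})_{k,j\ge0}$. For finitely supported real sequences $h,g$, with $\hat h(\vartheta)=\sum_jh_je^{ij\vartheta}$, we have

$$\langle Bh,g\rangle=\lim_{R\uparrow1}\frac1{2\pi}\int_0^{2\pi}\psi(Re^{i\vartheta})\,\overline{\hat h(\vartheta)}\,\hat g(\vartheta)\,d\vartheta.$$

By Lemma 2.2(i), the distance from $\psi(Re^{i\vartheta})$ to $\Omega$ tends to zero uniformly in $\vartheta$. Hence $\|B\|\le L$ and $\langle Bh,h\rangle\ge\gamma\|h\|^2$.

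Take $\rho=q$. Then $(B\xi^*)_k=q^k\psi(q)=0$ for $k\ge1$. Since $B$ vanishes below its first subdiagonal, $F(\xi)=B(\xi-\xi^*)$ is a chain in setting (a).

Lemma 4.1 and Theorem 3.9 now give the following result.

**Theorem 4.3.** *For every deterministic method there is an affine, γ-strongly monotone, $L$-Lipschitz problem with $p\ne0$ and $\|\hat x_N-p\|\ge q^N\|p\|$ for all $N$.*

*Consequently, let $H$ be separable and infinite-dimensional, and consider the γ-strongly pseudomonotone, $L$-Lipschitz problems that are differentiable at the solution. The least worst-case convergence factor per operator value over deterministic methods is exactly $q$.*

The next example is nonlinear. In an affine chain, every coupling between consecutive coordinates acts at every point. We instead switch a coupling off until the preceding coordinate is close to its final value. This leaves enough room in the Lipschitz constant to strengthen the last active coupling.

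**Example 4.4.** Fix a smooth nonincreasing function $f:\mathbb R\to[0.5,0.57]$ such that

$$|f'|\le0.07,\qquad f=0.5\ \text{ on }[0.98,\infty),\qquad\int_0^1f\ge0.53.$$

One is obtained by mollifying $0.5+0.07\min\{1,(0.96-t)_+\}$ with a kernel supported in $[-0.02,0.02]$. Put $g(t)=\int_0^tf$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0.98]$ and $\chi(1)=1$.

Let $\delta>0$ be small, put $\rho=0.52\,\delta$, and let $X$ be the box of setting (b). For $\xi\in X$ write $t_k=\xi_k/\rho^k\in[-1,1]$, and put $t_{-1}=1$. Define

$$G_0=2,\qquad G_{k+1}(\xi)=\delta\rho^k\chi(t_{k-1})\,g(t_k),$$

$$F_k(\xi)=\xi_k-G_k(\xi)+\sum_i\xi_i\,\partial_kG_i(\xi)+\delta\rho^{k+1}\big(f(0)-f(t_k)\big).\tag{4.1}$$

Only $i=k+1$ and $i=k+2$ contribute to the sum.

**Theorem 4.5.** *There is $\kappa_0>1$ with the following property. If $1<L/\gamma<\kappa_0$, there is a bounded closed convex set $C\subset H$ such that, for every deterministic method, some γ-strongly monotone, $L$-Lipschitz operator $A:C\to H$ has a solution $p\ne0$ with*

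$$\|\hat x_N-p\|\ge(1.03\,q)^N\|p\|\qquad\text{for all }N.$$

*Proof.* We verify the assumptions of Lemma 4.1 for a positive multiple of (4.1). All constants in $O(\cdot)$ are independent of $k$, $\xi$ and $\delta$.

*Step 1: the chain property and the solution.* Put $b_k=\chi(t_{k-1})f(t_k)$ for $k\ge0$, and $b_{-1}=0$. The only first derivatives of $G_{k+1}$ that can be nonzero are

$$\partial_kG_{k+1}=\delta b_k,\qquad\partial_{k-1}G_{k+1}=\delta\rho\,\chi'(t_{k-1})g(t_k)=O(\delta^2),\tag{4.2}$$

the second only for $k\ge1$. Hence $F_k=O(\rho^k)$, and $F$ maps $X$ into $\ell^2$. Since $g(0)=0$, formula (4.1) shows that $F$ is a chain. At $\xi^*$ all $t_k$ equal 1, so for small $\delta$,

$$F_0(\xi^*)=-1+O(\delta^2)<0,\qquad\rho^{-k}F_k(\xi^*)=1-\frac{g(1)}{0.52}+O(\delta^2)<0\quad(k\ge1).$$

*Step 2: the Jacobian.* Differentiating (4.1) gives the banded matrix

$$F'=I+\big((G')^{\top}-G'\big)+\sum_i\xi_i\nabla^2G_i-\delta\rho\operatorname{diag}\big(f'(t_k)\big).$$

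The $(k,k)$ entry of $\xi_{k+1}\nabla^2G_{k+1}$ is $\delta\rho\,t_{k+1}\chi(t_{k-1})f'(t_k)$. Its entries at $(k,k-1)$ and $(k-1,k)$ are $O(\delta\rho^2)$, its entry at $(k-1,k-1)$ is $O(\delta\rho^3)$, and all others vanish. Together with (4.2), this gives, in operator norm,

$$F'=I+Z+\delta^2D+O(\delta^3),\qquad Z^\top=-Z,\qquad Z=\delta K+O(\delta^2).$$

Here $(Kh)_k=b_kh_{k+1}-b_{k-1}h_{k-1}$, and $D$ is diagonal with

$$D_k=0.52\,|f'(t_k)|\big(1-t_{k+1}\chi(t_{k-1})\big)\in[0,\,0.0728].$$

Since $Z$ is skew and $D\ge0$,

$$\langle F'h,h\rangle\ge\big(1-O(\delta^3)\big)\|h\|^2,\tag{4.3}$$

$$\|F'h\|^2=\|h\|^2+\delta^2\big(\|Kh\|^2+2\langle Dh,h\rangle\big)+O(\delta^3)\|h\|^2.\tag{4.4}$$

*Step 3: the inequality $\|Kh\|^2+2\langle Dh,h\rangle\le\|h\|^2$.* Put $\mu_i=1$ if $b_i=0$, and $\mu_i=2$ otherwise. Then

$$(Kh)_i^2\le2b_i^2h_{i+1}^2+\mu_ib_{i-1}^2h_{i-1}^2.$$

It therefore suffices to show that, for all $k\ge0$,

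$$E_k:=2b_{k-1}^2+\mu_{k+1}b_k^2+2D_k\le1.$$

Call an index $k$ *saturated* if $t_k\ge0.98$; in particular, $-1$ is saturated. If $k\ge0$ is saturated, then $b_k\le\frac12$ and $D_k=0$. If it is not, then $b_{k+1}=0$. There are three cases.

- If $k-1$ and $k$ are both saturated, then $E_k\le\frac12+\frac12=1$.
- If $k-1$ is saturated and $k$ is not, then $\mu_{k+1}=1$, and $E_k\le0.5+0.57^2+0.1456<1$.
- If $k-1$ is not saturated, then $b_k=0$, and $E_k\le2\cdot0.57^2+0.1456<1$.

*Step 4: conclusion.* Each $F_k$ is a smooth function of finitely many coordinates, so we may integrate the Jacobian along segments in $X$. By (4.3), (4.4) and Step 3, there is a constant $c$ such that $F$ is $\gamma_\delta$-strongly monotone and $L_\delta$-Lipschitz, where

$$\gamma_\delta=1-c\delta^3,\qquad L_\delta=\sqrt{1+\delta^2+c\delta^3}.$$

Take $\delta=0.995\,\beta$. For small $\beta$,

$$\gamma_\delta/L_\delta=1-\tfrac12\delta^2+O(\delta^3)\ge\cos\beta=\gamma/L.$$

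Thus $(L/L_\delta)F$ satisfies the assumptions of Lemma 4.1 in setting (b). As $\beta\to0$ we have $q/\beta\to\frac12$, and so

$$\rho/q\to2\cdot0.52\cdot0.995=1.0348.$$

Hence $\rho\ge1.03\,q$ for small $\beta$, and Lemma 4.1 completes the proof. □

**Remark 4.6.** For $\xi,\xi+h\in X$, the quotient $(F(\xi+th)-F(\xi))/t$ converges to $F'(\xi)h$ in $\ell^2$ as $t\downarrow0$. Indeed, it converges coordinatewise, and its $k$-th coordinate is bounded by a constant times $\sum_{|i-k|\le2}|h_i|$. Fréchet differentiability in Theorem 3.9 therefore cannot be replaced by Gâteaux differentiability.

## 5. Conclusions

We have determined how far the algorithm of Hieu and Quy can be accelerated without increasing the number of operator values and projections per iteration. For operators Fréchet differentiable at the solution, in a separable infinite-dimensional Hilbert space, the optimal deterministic convergence factor is exactly $q$. It is unaffected by convex constraints, by the passage from strong monotonicity to strong pseudomonotonicity, and by not knowing $\gamma$ and $L$.

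Without differentiability, the optimal factor is strictly larger than $q$ when $\kappa$ is close to 1. We have not determined its value, nor whether it exceeds $q$ for large $\kappa$.
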